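# The Cost of One More Sinusoid: Residual Ratio Thresholding and a Phase Transition in Model Order Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nested linear regression, residual ratio thresholding (RRT) controls overestimation at every signal to noise ratio (SNR). It finds the true order once the signal energy unexplained by smaller models exceeds a logarithmic threshold. This article determines when any rule can do the same for counting $k$ sinusoids of unknown frequencies from $n$ samples. If the frequencies are more than two Rayleigh lengths apart, the necessary and sufficient energy is of order $\log n$, whatever $k$ is. For any fixed separation below two Rayleigh lengths, it lies between $k/\log k$ and $k\log n$. Detecting the last sinusoid then costs nearly as much as estimating all of them. A single RRT rule, which knows neither the noise variance nor the separation, attains both upper bounds. A cost of nearly $\sqrt k$ persists for sinusoids of equal, moderate strength whose separation tends to two Rayleigh lengths.

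## I. Introduction

Consider $n$ consecutive samples
$$\mathbf y=\boldsymbol\mu+\mathbf w,\qquad \boldsymbol\mu=\sum_{j=1}^{k_0}a_j\mathbf e(\omega_j),\qquad \mathbf e(\omega)=n^{-1/2}(e^{i\omega t})_t,$$
where $\mathbf w\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I_n)$. The complex amplitudes, the real frequencies and $\sigma^2$ are unknown. Let $\mathcal M_k$ be the set of sums of at most $k$ sinusoids. The model order $k_0$ is the least $k$ with $\boldsymbol\mu\in\mathcal M_k$. The *margin* of $\boldsymbol\mu$ is
$$d(\boldsymbol\mu)=\operatorname{dist}(\boldsymbol\mu,\mathcal M_{k_0-1}).$$
Thus $d^2$ is the energy that no smaller model can explain, even after all its frequencies are refitted. The signal is *$\Delta$-separated* if its frequencies are at least $2\pi\Delta/n$ apart on the circle. The value $\Delta=1$ is the Rayleigh length, and $\Delta=0$ imposes no restriction.

### A. Notations used

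For an estimate $\hat k$, put $\mathbb P_{\mathcal O}=\mathbb P(\hat k>k_0)$ and $\mathbb P_{\mathcal U}=\mathbb P(\hat k<k_0)$. The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and total variation distance TV. Positive constants $c,C$ may change from line to line.

Let $I_N=\{-\frac{N-1}2,\dots,\frac{N-1}2\}$ and $\mathbf v_N(\omega)=(e^{i\omega t})_{t\in I_N}$. The choice of time origin affects only the phases of the amplitudes, so we take $\mathbf e=\mathbf v_n/\sqrt n$. For frequencies at least $2\pi/M$ apart, the Montgomery–Vaughan inequality [2] states that
$$(N-M)\sum_j|b_j|^2\le\Big\|\sum_jb_j\mathbf v_N(\omega_j)\Big\|^2\le(N+M)\sum_j|b_j|^2.\tag{1}$$

### B. Prior art on sinusoid enumeration

Kallummil and Kalyani [1] introduced RRT for nested linear models. They bound the residual ratios beyond the true order at every SNR. At the true order, the ratio depends on the signal only through the linear version of $d^2/\sigma^2$. They propose nonlinear order selection as future work, and mention sinusoid enumeration among the nonlinear problems.

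Penalized least squares rules for sinusoids [3]–[6] charge about $\log n$ per component and are analysed for a fixed number of components. Liu and Zhang [7] and Wen et al. [8] study counting within a tight cluster, given a bound on the noise. Segman et al. [9] treat order detection for the matrix pencil method. In an orthogonal dictionary, one additional component can be detected at energy $O(\sigma^2\log n)$ however many are already present; see Carpentier and Verzelen [10] for the full theory.

Moitra [11] showed that two Rayleigh lengths is the threshold for stable recovery of frequencies and amplitudes. Below it, two different sums can be exponentially close. This does not settle our question, because a signal that is close to one of lower order has a tiny margin. In fact, no two-point argument can show that $d^2/\sigma^2$ must be large.

### C. Contribution of this article

Fix $0<\alpha<1/2$. We ask for the two guarantees that RRT offers in the linear case:

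- **G1:** $\mathbb P_{\mathcal O}\le\alpha$, with no condition on the signal strength.
- **G2:** $\mathbb P_{\mathcal U}\le\alpha$ whenever $d(\boldsymbol\mu)^2\ge\mathcal E\sigma^2$.

This is one-sided inference in the sense of Donoho [12]. Let $\mathcal E(n,k,\Delta)$ be the infimum of the values $\mathcal E$ for which some estimator satisfies G1 and G2, for every $\sigma$ and every $\Delta$-separated signal of order at most $k$. For large $k\le cn/\log n$, we prove
$$\mathcal E(n,k,\Delta)\asymp\log n\quad(\Delta>2),\qquad \frac{k}{\log k}\lesssim\mathcal E(n,k,\Delta)\lesssim k\log n\quad(0\le\Delta<2).$$

The upper bounds combine RRT with standard estimates. The main contribution is the lower bounds. They rest on signals from which a sinusoid can be removed only by disturbing a large share of the others.

Sections II and III develop the RRT rule. Section IV states the lower bounds. The longer proofs are in the appendices.

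## II. Behaviour of residual ratios

Fix a maximal order $p\le n/4$. We use two sequences of ratios. The first comes from nonlinear least squares:
$$RR(k)=\frac{\operatorname{dist}^2(\mathbf y,\mathcal M_k)}{\operatorname{dist}^2(\mathbf y,\mathcal M_{k-1})}.$$
For the second, arrange $\mathbf y$ in the Hankel matrix $\mathbf H(\mathbf y)$ with $\lceil n/2\rceil$ rows and $\lfloor n/2\rfloor+1$ columns. Denote its singular values by $s_1(\mathbf y)\ge s_2(\mathbf y)\ge\cdots$, and put
$$RR_H(k)=\frac{\sum_{j>k}s_j(\mathbf y)^2}{\sum_{j\ge k}s_j(\mathbf y)^2}.$$

The laws of both ratios depend on the signal. Beyond the true order, however, they have lower bounds whose laws involve no unknown parameter.

**Lemma 1.** For $k_0<k\le p$,
$$RR(k)\ge W_k:=\frac{\operatorname{dist}^2(\mathbf w,\mathcal M_{2k-1})}{\|\mathbf w\|^2},\qquad RR_H(k)\ge W_H:=1-\frac{s_1(\mathbf w)^2}{\sum_{j\ge2p}s_j(\mathbf w)^2}.$$

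*Proof.* Since $\boldsymbol\mu\in\mathcal M_{k-1}$, we have $\operatorname{dist}(\mathbf y,\mathcal M_{k-1})\le\|\mathbf w\|$ and $\mathcal M_k-\boldsymbol\mu\subset\mathcal M_{2k-1}$. This gives the first bound. The matrix $\mathbf H(\boldsymbol\mu)$ has rank at most $k_0$. Weyl's inequalities therefore give $s_k(\mathbf y)\le s_1(\mathbf w)$ and $s_j(\mathbf y)\ge s_{j+k_0}(\mathbf w)$, which imply the second. ∎

## III. Residual ratio thresholding based sinusoid enumeration

Let $\Gamma(k)$ and $\Gamma_H$ be the largest numbers with
$$\mathbb P(W_k<\Gamma(k))\le\frac{\alpha}{2p},\qquad \mathbb P(W_H<\Gamma_H)\le\frac\alpha2.$$
With $\max\emptyset=0$, define
$$\hat k_{RRT}=\max\{k\le p:\ RR(k)<\Gamma(k)\ \text{ or }\ RR_H(k)<\Gamma_H\}.\tag{2}$$

**Theorem 1.** The rule (2) has $\mathbb P_{\mathcal O}\le\alpha$ for every signal and every $\sigma>0$.

*Proof.* Combine Lemma 1 with the union bound. ∎

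**Theorem 2.** There are absolute constants $c,C$ with the following property. If $1\le k_0\le p$ and $p\log(n/\alpha)\le cn$, then the rule (2) has $\mathbb P_{\mathcal U}\le\alpha$ under either of these conditions.

a) $d(\boldsymbol\mu)^2\ge C\sigma^2\big(k_0\log n+\log(1/\alpha)\big)$.

b) The signal is $\Delta$-separated with $\Delta>2$, and $d(\boldsymbol\mu)^2\ge C\sigma^2(\frac12-\frac1\Delta)^{-2}\log(n/\alpha)$.

*Proof.* See Appendix A. ∎

*Remark 1.* Part b) uses only $RR_H$, and hence one singular value decomposition. Part a) uses global least squares fits, and no claim is made about their computational cost.

## IV. Limits on every enumeration rule

The factor $k_0$ in Theorem 2a) comes from a union bound over all sets of frequencies. It looks wasteful, since adjacent models differ by only three real parameters. The results below show that it cannot be removed. They apply to all estimators, including those that know $\sigma$, $k$ and $\Delta$.

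### A. A nearly linear cost below two Rayleigh lengths

**Theorem 3.** For each $\Delta<2$ there are constants $c,C$ such that the following holds whenever $C\le k\le cn$.

a) For every estimator there are $\Delta$-separated signals $\boldsymbol\mu_0$ of order less than $k$ and $\boldsymbol\mu_1$ of order $k$ with
$$d(\boldsymbol\mu_1)^2\ge\frac{c\,\sigma^2k}{\log k},\qquad \mathbb P_{\mathcal O}(\boldsymbol\mu_0)+\mathbb P_{\mathcal U}(\boldsymbol\mu_1)\ge1-\frac Ck.$$

b) For every estimator and every $0<\lambda\le1$ there are $\Delta$-separated signals of these orders with
$$\min_{j=0,1}d(\boldsymbol\mu_j)^2\ge c\lambda\sigma^2\sqrt k,\qquad \mathbb P_{\mathcal O}(\boldsymbol\mu_0)+\mathbb P_{\mathcal U}(\boldsymbol\mu_1)\ge1-C\lambda-\frac Ck.$$

*Proof.* See Appendix C. ∎

*Remark 2.* Part b) shows that giving up G1 does not restore a logarithmic threshold. Even if every admissible signal is promised to have a large margin, uniformly consistent selection requires $d^2/(\sigma^2\sqrt k)\to\infty$.

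### B. Behaviour at moderate SNR

The amplitudes used to prove Theorem 3 grow exponentially with $k$. A polynomial cost remains without such amplitudes, and it appears just below the critical separation.

**Theorem 4.** Fix $0<\beta<1/4$, and let $k\to\infty$ with $n>2k$. For every estimator there are signals $\boldsymbol\mu_0$ of order $k-1$ and $\boldsymbol\mu_1$ of order $k$ with the following properties.

a) Both signals are $(2-6k^{\beta-1})$-separated.

b) Each of their sinusoids has energy $|a_j|^2=(1+o(1))\sigma^2\sqrt k$.

c) $d(\boldsymbol\mu_1)^2\ge c\,\sigma^2k^{1/2-2\beta}$.

d) $\mathbb P_{\mathcal O}(\boldsymbol\mu_0)+\mathbb P_{\mathcal U}(\boldsymbol\mu_1)\ge1-o(1)$.

*Proof.* See Appendix D. ∎

The SNR per sample of these signals is of order $k^{3/2}/n$, which may tend to zero.

### C. The phase transition

**Corollary 1.** Fix $\Delta\ne2$ and $\alpha<1/2$. For $C\le k\le cn/\log n$, with constants depending only on $\Delta$ and $\alpha$,
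$$c\log n\le\mathcal E(n,k,\Delta)\le C\log n\qquad\text{if }\Delta>2,$$
$$c\Big(\frac k{\log k}+\log n\Big)\le\mathcal E(n,k,\Delta)\le Ck\log n\qquad\text{if }\Delta<2.$$

*Proof.* By Theorems 1–3, only the lower bound $c\log n$ remains. Put $a^2=\frac14\sigma^2\log n$. Take $k-1$ sinusoids of amplitude $a$ in $[0,\pi/2]$, with separation $\max(\Delta,4)$. Add one more, of the same amplitude, at a frequency drawn uniformly from the $N\ge n/5$ Fourier frequencies in $[\pi,3\pi/2]$. The chi-square divergence from the law without it is $(e^{2a^2/\sigma^2}-1)/N=o(1)$. By (4) in Appendix A, each enlarged signal has margin at least $a/4$. ∎

## V. Conclusions and directions of future research

The guarantees of RRT for linear models carry over to sinusoids separated by more than two Rayleigh lengths. Below that separation no rule has them, and the rule (2) is optimal up to logarithmic factors.

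Three questions remain open. The first is the logarithmic gap in Corollary 1, together with the case $\Delta=2$. The second is whether $\sqrt k$ is the correct order in Theorem 3b). The third is whether it is the correct order, up to logarithms, when the SNR is polynomially bounded.

## Appendix A: Proof of Theorem 2

Take $\sigma=1$. Outside an event of probability $e^{-cn}$,
$$n/2\le\|\mathbf w\|^2\le2n,\qquad n^2/20\le\|\mathbf H(\mathbf w)\|_F^2\le2n^2.$$
The hypothesis on $p$ makes this probability at most $\alpha/(4p)$.

*Part a).* Let $\mathbf P_U$ project onto the span of the sinusoids with frequencies in $U$, where $|U|=j<n$. The orthogonal complement corresponds to the polynomials $f$ of degree less than $n$ that vanish at $e^{iu}$ for $u\in U$. This description also defines $\mathbf P_U$ for multisets.

Moving one root from $z_1$ to $z_1'$ changes $f$ by $(z_1-z_1')f/(z-z_1)$. Each coefficient of $f/(z-z_1)$ is at most $\sqrt n\|f\|$ in modulus. Hence the projection changes by at most $n|z_1-z_1'|$ in norm. Rounding all frequencies to a grid of $n^3$ points therefore changes it by at most $\pi/n$.

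There are at most $n^{3j}$ rounded multisets, and each satisfies $\mathbb P(\|\mathbf P_U\mathbf w\|^2>2j+2u)\le e^{-u}$. Thus, with probability at least $1-\alpha/(2p)$,
$$1-W_k\le\eta_k:=C\big(k\log n+\log(1/\alpha)\big)/n\le\tfrac12.$$
In particular $\Gamma(k)\ge1-\eta_k$.

Work on this event for $k=k_0$, and write $\eta=\eta_{k_0}$. For $\boldsymbol\nu\in\mathcal M_{k_0-1}$, the vector $\mathbf z=\boldsymbol\mu-\boldsymbol\nu$ lies in $\mathcal M_{2k_0-1}$. Condition a) gives $\|\mathbf z\|\ge4\sqrt\eta\|\mathbf w\|$, so
$$\|\mathbf y-\boldsymbol\nu\|^2\ge\|\mathbf w\|^2+\|\mathbf z\|^2-2\sqrt\eta\|\mathbf w\|\|\mathbf z\|\ge(1+8\eta)\|\mathbf w\|^2.$$
Therefore $RR(k_0)\le(1+8\eta)^{-1}<1-\eta\le\Gamma(k_0)$.

*Part b).* Up to a column permutation, $\mathbf H(\mathbf w)$ is a submatrix of the circulant generated by $\mathbf w$. Put $u=\log(4n/\alpha)$. A union bound over the Fourier coefficients gives $s_1(\mathbf w)^2\le nu$ with probability at least $1-\alpha/4$. Then $\sum_{j\ge2p}s_j(\mathbf w)^2\ge n^2/40$, so $\Gamma_H\ge1-40u/n\ge\frac12$.

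The Vandermonde factorization of $\mathbf H(\boldsymbol\mu)$ and (1) give, as in [11],
$$s_{k_0}(\boldsymbol\mu)\ge\sqrt n\,\big(\tfrac12-\tfrac1\Delta\big)\min_j|a_j|.\tag{3}$$
Since $\|\mathbf H(\mathbf z)\|_F\le\sqrt n\|\mathbf z\|$, it follows that
$$\big(\tfrac12-\tfrac1\Delta\big)\min_j|a_j|\le d(\boldsymbol\mu)\le\min_j|a_j|.\tag{4}$$
Under condition b), (3) and (4) yield $s_{k_0}(\mathbf y)^2\ge200nu$. Also $\sum_{j>k_0}s_j(\mathbf y)^2\le2n^2$. Hence $RR_H(k_0)\le(1+100u/n)^{-1}<\Gamma_H$. ∎

## Appendix B: Tools for the lower bounds

From now on $\sigma=1$ and $k$ is large.

Let $\mathcal F_N$ be the space of real-valued functions $F(\omega)=\sum_{t\in I_N}f_te^{i\omega t}$, with the norm of $L^2(d\omega/2\pi)$. These are exactly the functions $\cos^{N-1}(\omega/2)P(\tan(\omega/2))$ with $P$ a real polynomial of degree less than $N$. For real $b_j$,
$$\Big\|\sum_jb_j\mathbf v_N(\omega_j)\Big\|=\sup_{F\in\mathcal F_N,\ \|F\|=1}\ \sum_jb_jF(\omega_j).\tag{5}$$
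Inner products between the vectors $\mathbf v_n(\omega)$ are real. So, if $\mathbf z_1$ and $\mathbf z_2$ are real combinations of them,
$$\|\mathbf z_1+i\mathbf z_2\|^2=\|\mathbf z_1\|^2+\|\mathbf z_2\|^2.\tag{6}$$
The real and imaginary parts of the amplitudes thus form two orthogonal channels that share their frequencies. The first channel will restrict the frequencies of any smaller model, and the second will create the margin.

**Lemma 2.** Let $\mathbf V$ have at most $k$ columns, with $\|\mathbf V\|^2\le2$, and fix $\boldsymbol\mu$. For a law $\pi$ on $\mathbb R$, let $Q_\pi$ be the law of $\boldsymbol\mu+i\mathbf V\boldsymbol\theta+\mathbf w$, where the $\theta_j$ are independent with law $\pi$.

a) There are laws $\pi_0,\pi_1$ with $\pi_0\{0\}=\frac12$, $\pi_1\{|\theta|\ge(16\log k)^{-1/2}\}=1$ and $\mathrm{TV}(Q_{\pi_0},Q_{\pi_1})\le C/k$.

b) If $\pi$ is uniform on $\pm\theta_*$ and $k\theta_*^4\le1$, then $\mathrm{TV}(Q_\pi,Q_{\delta_0})\le C\theta_*^2\sqrt k$.

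Part a) is a Fourier version of the matching of priors used in [10], [13].

*Proof.* Since $\|\mathbf V\|^2\le2$, we may write $\mathbf w=i\mathbf V\mathbf g+\mathbf w'$, where $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/4)$ is real and independent of $\mathbf w'$. It suffices to compare the laws of $\boldsymbol\theta+\mathbf g$. In b), their chi-square divergence is $\cosh^k(4\theta_*^2)-1\le Ck\theta_*^4$.

For a), put $s=(4\log k)^{-1/2}$ and $\kappa(x)=2\sin^2(\pi x/2)/(\pi x)^2$. Give mass $\kappa(j)$ to the point $sj$, with $j\in\mathbb Z$ for $\pi_0$ and $j\in\mathbb Z+\frac12$ for $\pi_1$. The Fourier transform of $\kappa$ is $(1-|t|/\pi)_+$. By Poisson summation, both are probability laws and their characteristic functions agree on $|t|\le\pi/s$.

After convolution with $\mathcal N(0,1/4)$, the two densities therefore differ by at most $Ce^{-\pi^2/(8s^2)}\le Ck^{-4}$. Each has mass $O(k^{-2})$ outside $[-k^2,k^2]$. So the distance per coordinate is $O(k^{-2})$. ∎

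Suppose $Q_0$ is a mixture over signals of order less than $k$, and $Q_1$ is a mixture over signals of order $k$. Then $Q_0(\hat k\ge k)+Q_1(\hat k<k)\ge1-\mathrm{TV}(Q_0,Q_1)$. Hence some pair of signals from the two mixtures satisfies
$$\mathbb P_{\mathcal O}(\boldsymbol\mu_0)+\mathbb P_{\mathcal U}(\boldsymbol\mu_1)\ge1-\mathrm{TV}(Q_0,Q_1).\tag{7}$$

## Appendix C: Proof of Theorem 3

Increasing $\Delta$ only strengthens the claim, so assume $1<\Delta<2$. Constants may depend on $\Delta$. We use two classical facts from [14, Chapters 5 and 6].

**Fekete polynomials.** A proper closed arc of the unit circle carries the zeros of polynomials $\Pi_N$ of degree $N+1$ with $|\Pi_N(z)/\Pi_N(\zeta)|\le Ce^{-cN}$. This holds for $z$ on the arc and $\zeta$ in any fixed compact set disjoint from it.

**Bernstein–Walsh theorem.** Let $K$ be a finite union of compact real intervals and $\Omega$ a complex neighbourhood of $K$. Every bounded analytic $f$ on $\Omega$ is within $Ce^{-cm}\sup_\Omega|f|$, on $K$, of a polynomial of degree at most $m$. The constants depend only on $K$ and $\Omega$.

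Write $\Lambda(m)=(Ck/m)^m$, where $C$ may grow from line to line. Among at most $m\le k$ points that are $1/k$ apart, the product of the distances from one point to the others is at least $1/\Lambda(m)$. Also, $k^{-1}\log\Lambda(\lfloor\delta k\rfloor)$ is arbitrarily small when $\delta$ is small.

### Step 1: Functions vanishing on a dense grid

**Lemma 3.** For $h_0<1$ there is $\varepsilon_0\in(0,1)$ such that the following holds for all $0<h\le h_0$. If $F\in\mathcal F_n$ vanishes at $\omega_*+2\pi hj/n$ for $j=0,\dots,N$, then
$$|F(\omega_*+2\pi hs/n)|\le Ce^{-cN}\sqrt n\,\|F\|\qquad\text{for }-\varepsilon_0N\le s\le(1+\varepsilon_0)N.$$

*Proof.* Surround the arc $\{e^{i\phi}:|\phi|\le\pi h_0\}$ by a contour that avoids $(-\infty,0]$ and is invariant under $\zeta\mapsto1/\bar\zeta$. Since $|\Pi_N(\zeta)|=|\zeta|^{N+1}|\Pi_N(1/\bar\zeta)|$, the Fekete bound on this contour improves to $Ce^{-cN}\max(1,|\zeta|)^{-N}$. On the contour we also have $|\zeta^s|\le C^{\varepsilon_0N}\max(1,|\zeta|)^N$.

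Let $P$, of degree at most $N$, interpolate $z^s$ at the zeros of $\Pi_N$. Hermite's formula
$$z^s-P(z)=\frac1{2\pi i}\oint\frac{\Pi_N(z)}{\Pi_N(\zeta)}\frac{\zeta^s}{\zeta-z}\,d\zeta$$
shows that $|z^s-P(z)|\le Ce^{-cN}$ on the arc when $\varepsilon_0$ is small. Put $z_t=e^{2\pi iht/n}$. The hypothesis gives $\sum_tf_te^{i\omega_*t}P(z_t)=0$, and $\sum_t|f_t|\le\sqrt n\|F\|$. The claim follows. ∎

### Step 2: Two nearly equal signals

Put $L=\lfloor n/\Delta\rfloor$ and $B=\lceil2/(\Delta-1)\rceil$. Take $\varepsilon_0$ from Lemma 3 with $h_0=(2+\Delta)/4$, and put $\varepsilon=\varepsilon_0/20$. Identify each frequency $\omega\in(-\pi,\pi)$ with the point
$$x=\frac L{\pi k}\tan\frac\omega2.$$
Let $\xi_j$ be the point corresponding to $2\pi j/L$. Since $k\le cn$, for real $|j|\le2k$ we have $|\xi_j-j/k|\le\varepsilon/10$ and $1/k\le d\xi_j/dj\le2/k$.

Put $\ell=\lfloor\varepsilon k/(3B)\rfloor$. Define two interlacing cores
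$$S^c=\{\xi_j:0\le j<k-\ell\},\qquad T^c=\{\xi_{j+1/2}:0\le j<k-\ell\},$$
with $j$ an integer, and two sets of extra points:

- $T^e$ consists of the $\ell$ largest points $\xi_j\le-2\varepsilon$ with $j\in B\mathbb Z$.
- $S^e$ consists of the $\lfloor\delta_1k\rfloor$ smallest points $\xi_j\ge1+2\varepsilon$ with $j\in\mathbb Z$.

The number $\delta_1\le\varepsilon/(20B)$ is chosen in Step 4. No constant in Steps 2 and 3 depends on it.

Let $S=S^c\cup S^e$, $T=T^c\cup T^e$ and $X=S\cup T$. Then $|T|=k$ and $X\subset[-3\varepsilon,1+3\varepsilon]$. Both $T$ and $S\cup T^e$ are $\Delta$-separated. Put $J=(-4\varepsilon,1+4\varepsilon)$.

Among the unit vectors of $\mathcal F_n$ that vanish on $X\setminus\{0\}$, let $E$ maximize the value at $0$. Then $E$ is orthogonal to every function that vanishes on $X$. Hence there are real numbers $g_\xi$ with
$$\langle F,E\rangle=\sum_{\xi\in X}g_\xi F(\xi)\qquad(F\in\mathcal F_n).$$
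Define
$$\boldsymbol\mu_T=\frac1k\sum_{\xi\in T}g_\xi\mathbf v_n(\xi),\qquad \boldsymbol\mu_S=-\frac1k\sum_{\xi\in S}g_\xi\mathbf v_n(\xi).$$
By (5),
$$\|\boldsymbol\mu_T-\boldsymbol\mu_S\|=1/k.\tag{8}$$

For $\xi\in X$, the function $F_\xi=xE/(x-\xi)$ lies in $\mathcal F_n$ and vanishes on $X\setminus\{\xi\}$. The two cores, with their endpoint $0$ removed, form a grid with $h=n/(2L)\le h_0$. Lemma 3 therefore gives $|E|\le Ce^{-ck}\sqrt n$ on $J$.

Bernstein's inequality gives $|dE/dx|\le Ck\sqrt n$. So on $J$,
$$|F_\xi|\le C\sqrt n\,\min\{k,\ e^{-ck}/|x-\xi|\}.$$
Since $d\omega\le C(k/n)\,dx$, there is $c_1>0$ with
$$\|F_\xi1_J\|\le e^{-c_1k}\qquad(\xi\in X).\tag{9}$$

Put $\psi_\xi=g_\xi F_\xi(\xi)=\langle F_\xi,E\rangle$. By (9),
$$|\psi_\xi-\psi(\xi)|\le e^{-c_1k},\qquad\text{where }\ \psi(z)=\int_{x\notin J}\frac x{x-z}\,E^2\,\frac{d\omega}{2\pi}.\tag{10}$$
For $z\in[-3\varepsilon,1+3\varepsilon]$ and $x\notin J$, we have $c\le x/(x-z)\le C$. Also, (9) with $\xi=0$ shows that almost all the mass of $E^2$ lies outside $J$. Thus $\psi$ is analytic, with $c\le|\psi|\le C$, on a fixed complex neighbourhood of that interval.

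### Step 3: The structure of every shorter approximation

Let $(A,A')$ be either $(T,S)$ or $(S,T)$. Put $K_T=[-3\varepsilon,1+\varepsilon]$ and $K_S=[-\varepsilon,1+3\varepsilon]$. Call $z\in\mathbb C$ *far* if $\operatorname{dist}(z,K_A)\ge\varepsilon$. The points of $A'^e$, of $\mathbb R\setminus J$ and of the circle $|z|=3$ are all far.

**Lemma 4.** There is $0<\delta_0\le\varepsilon/(20B)$ such that each $\delta\in(0,\delta_0]$ admits $\gamma>0$ and $\delta'\in(0,\delta)$ with the following property for large $k$.

Suppose $|A'^e|\ge\lfloor\delta k\rfloor$. Let $U\subset\mathbb R\setminus X$ have $|A|-1$ points. Suppose that a real combination of the vectors $\mathbf v_n(u)$, $u\in U$, is within distance $k$ of $\boldsymbol\mu_A$. Then there is a rational function
$$\tilde q(x)=\sum_{\xi\in A'^c\cup A^e}\frac{\tilde q_\xi}{x-\xi}$$
that vanishes on $U$ and satisfies:

a) $|\tilde q(z)|\le e^{-\gamma k}$ for far $z$, and $|\tilde q_\xi|\le e^{-\gamma k}$ for $\xi\in A'^c$.

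b) $|\tilde q_\xi|\ge e^{-\gamma k/2}$ for at least $\lfloor\delta'k\rfloor$ points $\xi\in A^e$.

*Proof.* Let $r=\sum_{\xi\in X}r_\xi/(x-\xi)$ vanish on $U$. Then so does $F=\sum r_\xi F_\xi=xEr$. Pair the coefficient vector of $F$ with the error of the approximation, and apply the Cauchy–Schwarz inequality. With (8) and (9), this gives, for both $Y=S$ and $Y=T$,
$$\Big|\sum_{\xi\in Y}\psi_\xi r_\xi\Big|\le2k^2\Big(\sup_{x\notin J}|xr(x)|+e^{-c_1k}\sum_{\xi\in X}|r_\xi|\Big).\tag{11}$$

Let $q$ be the multiple of $\prod_{u\in U}(x-u)\big/\prod_{\xi\in A}(x-\xi)$ whose residues satisfy $\sum|q_\xi|=1$. Because $|U|<|A|$, we have $q=\sum_{\xi\in A}q_\xi/(x-\xi)$.

*(i) The function $q$ is small at far points.* Fix a far point $z$. Let $s_*=1+2\varepsilon$ if $A=T$, and $s_*=-2\varepsilon$ otherwise. Let $Z$ consist of the $m=\lfloor\delta k\rfloor$ points of $A'^e$ nearest to $s_*$. They lie within $C\delta$ of $s_*$.

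Put $K=K_A\cup(\mathbb R\setminus J)\cup\{\infty\}$. On a fixed small neighbourhood $\Omega$ of $K$ in the Riemann sphere, define
$$f(x)=\frac1{\psi(x)(z-x)}\ \text{ near }K_A,\qquad f(x)=0\ \text{ near the rest of }K.$$
Then $|f|\le C$ uniformly in $z$. The function $\chi(x)=\prod_{s\in Z}(x-s)/(x-s_*)$ satisfies $e^{-C\delta m}\le|\chi|\le e^{C\delta m}$ on $\Omega$.

Apply the Bernstein–Walsh theorem to $f\chi$ in the variable $1/(x-s_*)$, and divide the approximant by $\chi$. For small $\delta_0$, this produces
$$b(x)=\frac{P(x)}{\prod_{s\in Z}(x-s)},\qquad\deg P\le m,\qquad\sup_K|b-f|\le Ce^{-cm}.$$
We have $|P|\le C^m$ on $K_A$. By Chebyshev's inequality for polynomials, the same holds on $J$ with a larger $C$. So the residues of $b$ are at most $\Lambda(m)$ in modulus, and $\Lambda(m)\le e^{c_1k/2}$ for small $\delta_0$.

Use (11) with $r=qb$ and $Y=A$. Its right side is exponentially small in $k$. By (10), the sum on its left side is
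$$\sum_{\xi\in A}\frac{q_\xi}{z-\xi}+O(e^{-cm}+e^{-c_1k}).$$
Thus $|q(z)|\le e^{-\gamma_1k}$ at all far points, for some $\gamma_1=\gamma_1(\delta)>0$.

*(ii) The function $q$ is small on the other core.* For $s\in A'^c$, use (11) with $r=q/(x-s)$ and $Y=A'$. The left side is $|\psi_sq(s)|$. The residues of $r$ have total modulus $O(k)$, and (i) bounds $xr$ outside $J$. Hence $q(s)$ is exponentially small.

*(iii) Exchanging the cores.* Put
$$R=\frac{\prod_{\xi\in A^c}(x-\xi)}{\prod_{\xi\in A'^c}(x-\xi)},\qquad\tilde q=qR.$$
The cores interlace. So each of $R$ and $1/R$ equals $1$ plus a sum of simple fractions whose residues have one sign. In each case the total modulus of these residues is $\sum_j(\xi_{j+1/2}-\xi_j)\le1$.

Part a) now follows from (i) and (ii), for a suitable $\gamma$. Distinct points of $X$ are at least $1/(2k)$ apart, so $q=\tilde q/R$ also gives $1=\sum|q_\xi|\le Ck\sum|\tilde q_\xi|$. Hence some $\xi_*\in A^e$ has $|\tilde q_{\xi_*}|\ge c/k^2$.

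*(iv) Many residues are large.* Put $m'=\lfloor\delta'k\rfloor$, and suppose that b) fails. Let $P$ be the monic polynomial whose roots are the points $\xi\ne\xi_*$ with $|\tilde q_\xi|\ge e^{-\gamma k/2}$. Its degree is less than $m'$. Integrating $\tilde qP$ over $|z|=3$ and using a), we get
$$\frac c{k^2\Lambda(m')}\le|\tilde q_{\xi_*}P(\xi_*)|\le Ck\,5^{m'}e^{-\gamma k/2}.$$
This is false for small $\delta'$ and large $k$. ∎

### Step 4: Margins

Any approximation with error less than $k$ can be padded with zero amplitudes and slightly perturbed, so that its frequencies are as required in Lemma 4.

Choose $\delta_1=\delta'(\delta_0)/2$. Apply Lemma 4 with $A=S$ and $\delta=\delta_0$. Conclusion b) is impossible, since $S^e$ has too few points. With (6), this proves
$$\operatorname{dist}(\boldsymbol\mu_S,\mathcal M_{|S|-1})\ge k.\tag{12}$$

**Lemma 5.** Let $\boldsymbol\mu_{\boldsymbol\theta}=\boldsymbol\mu_T+i\sum_{\xi\in T^e}\theta_\xi\mathbf e(\xi)$, where the $\theta_\xi$ are real and $|\theta_\xi|\ge\theta_*$ for some $0<\theta_*\le1$. Then
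$$\operatorname{dist}^2(\boldsymbol\mu_{\boldsymbol\theta},\mathcal M_{k-1})\ge c\,\theta_*^2k.$$

*Proof.* Let $\boldsymbol\nu\in\mathcal M_{k-1}$ have frequency set $U$. By continuity we may assume that $U\subset\mathbb R\setminus X$ and $|U|=k-1$. Write $\boldsymbol\mu_{\boldsymbol\theta}-\boldsymbol\nu=\mathbf z_1+i\mathbf z_2$ as in (6). If $\|\mathbf z_1\|\ge k$, we are done. Otherwise Lemma 4 applies with $A=T$ and $\delta=\delta_1$.

Let $m=\lfloor\delta_2k\rfloor$, where $\delta_2\le\delta'(\delta_1)$ is small, and choose $Z\subset S^e$ with $m$ points. For each complex polynomial $P$ of degree less than $m$, put
$$r_P=\frac{\tilde q\,P}{\prod_{s\in Z}(x-s)}=\sum_j\frac{r_j}{x-\xi_j}.$$
Every pole lies in $S\cup T^e$, and so has an integer index $j$.

Normalize $\max_{|z|\le3}|P|=1$. Lagrange interpolation at $m$ points supplied by Lemma 4b) shows that $|P|\ge1/\Lambda(m)$ at one of them. So some residue of $r_P$ on $T^e$ has modulus at least $e^{-\gamma k/2}/\Lambda(m)$. By Lemma 4a), every residue outside $T^e$ has modulus at most $e^{-\gamma k}\Lambda(m)$. For small $\delta_2$, the latter are negligible, uniformly in $P$.

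With $\omega_j=2\pi j/L$, define
$$\mathbf f_P=\sum_j(-1)^j\cos(\omega_j/2)\,r_j\,\mathbf v_L(\omega_j).$$
The formula for the Dirichlet kernel gives
$$\langle\mathbf f_P,\mathbf v_L(\omega)\rangle=\frac L{\pi k}\,\frac{\sin(L\omega/2)}{\cos(\omega/2)}\,r_P(x).$$
Thus the vectors $\mathbf f_P$ form an $m$-dimensional subspace orthogonal to every $\mathbf v_L(u)$ with $u\in U$. Let $\mathbf Q$ be the projection onto this subspace.

The vectors $\mathbf v_L(\omega_j)$ are orthogonal. By the residue bounds, each $\mathbf f_P$ has at least half of its squared norm in the directions belonging to $T^e$. Taking a trace,
$$\sum_{\xi\in T^e}\|\mathbf Q\mathbf v_L(\xi)\|^2\ge Lm/2.\tag{13}$$

Let $\mathbf z^{(\tau)}$, for $\tau\in I_{n-L+1}$, be the windows of length $L$ in $\mathbf z_2$. The projection $\mathbf Q$ removes the contribution of $\boldsymbol\nu$, so
$$\mathbf Q\mathbf z^{(\tau)}=n^{-1/2}\sum_{\xi_j\in T^e}\theta_{\xi_j}e^{i\omega_j\tau}\,\mathbf Q\mathbf v_L(\omega_j).$$
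The frequencies in $T^e$ are $2\pi B/L$ apart, and $n-L+1-L/B\ge(\Delta-1)L/2$. Applying (1) to each coordinate and then using (13), we obtain
$$L\|\mathbf z_2\|^2\ge\sum_\tau\|\mathbf Q\mathbf z^{(\tau)}\|^2\ge\frac{(\Delta-1)L}{2n}\,\theta_*^2\,\frac{Lm}2.$$
Since $L\asymp n$ and $m\asymp k$, the lemma follows. ∎

### Step 5: Indistinguishability

Let $\mathbf V$ have the columns $\mathbf e(\xi)$ for $\xi\in T^e$. By (1), $\|\mathbf V\|^2\le2$.

For a), compare the following two mixtures, with the priors of Lemma 2a):
$$\boldsymbol\mu_S+i\mathbf V\boldsymbol\theta\quad(\theta_\xi\sim\pi_0),\qquad\qquad\boldsymbol\mu_T+i\mathbf V\boldsymbol\theta\quad(\theta_\xi\sim\pi_1).$$
By (8) and Lemma 2a), the laws of the data are at TV distance $O(1/k)$.

Under $\pi_0$, at least $\ell/3>|S^e|$ coordinates vanish, except with probability $e^{-ck}$. Condition on this event. The signal is then $\Delta$-separated, and its order is at most $(k-\ell)+|S^e|+2\ell/3<k$.

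Under $\pi_1$, the signal is $\Delta$-separated. By Lemma 5, it has order $k$ and squared margin at least $ck/\log k$. Now (7) proves a).

For b), compare the single signal $\boldsymbol\mu_S$ with the mixture $\boldsymbol\mu_T+i\mathbf V\boldsymbol\theta$. Here the $\theta_\xi=\pm\theta_*$ have independent uniform signs, and $\theta_*^2=\lambda/\sqrt k$. The margins are bounded below by (12) and Lemma 5. Lemma 2b), (7) and (8) complete the proof. ∎

## Appendix D: Proof of Theorem 4

We give the proof for odd $n$. For even $n$, use the integer times $-n/2<t\le n/2$ and omit the last sample in Step 2; the estimates are unchanged.

Put
$$\eta=k^{\beta-1},\qquad L=\lceil(1+\eta)n/2\rceil,\qquad a=k^{1/4},\qquad\theta_*^2=k^{-1/2-\beta}.$$
With $\omega_j=2\pi j/L$ and independent uniform signs $\theta_j=\pm\theta_*$, define
$$\boldsymbol\mu_*=a\sum_{j=0}^{k-1}\mathbf e(\omega_j),\qquad\boldsymbol\mu_{\boldsymbol\theta}=\sum_{j=0}^{k-1}(a+i\theta_j)\mathbf e(\omega_j).$$
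The separation is $n/L\ge2-6\eta$. The signal $\boldsymbol\mu_*$ is a pulse train whose first repetitions fall just outside the observation window.

### Step 1: Removing a sinusoid by slowly stretching the grid

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Put $\Theta(u)=u-\chi(u/k)$ and $u_j=\Theta^{-1}(j)$, and define
$$\boldsymbol\mu_0=a\sum_{j=0}^{k-2}\frac{\mathbf e(2\pi u_j/L)}{\Theta'(u_j)}.$$
Since $1-C/k\le\Theta'\le1$, this signal has the stated energies and separation. We have $u_j=j$ near the left end and $u_j=j+1$ near the right end.

Take a smooth compactly supported $\phi$ equal to $1$ on $[0,1]$. Extend the sums defining $\boldsymbol\mu_0$ and $\boldsymbol\mu_*$ to all integers, with weights $\phi(u_j/k)$ and $\phi(j/k)$ respectively. The added terms cancel in the difference. With $\tau=t/L$, Poisson summation gives
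$$\frac{\sqrt n}a(\boldsymbol\mu_0-\boldsymbol\mu_*)_t=k\sum_{l\ne0}\int\phi(v)\,e^{2\pi ik(\tau+l)v}\big(e^{-2\pi il\chi(v)}-1\big)\,dv.$$

Here $|\tau|\le1-\eta/2$, so $k|\tau+l|\ge k^\beta|l|/2$. The linear part of the phase therefore dominates $l\chi$ and all its derivatives. Repeated integration by parts bounds each integral by $C_M(k^\beta|l|)^{-M}$, for every $M$. Consequently $\|\boldsymbol\mu_0-\boldsymbol\mu_*\|\le1/k$ for large $k$.

By (1) and Lemma 2b), the law under $\boldsymbol\mu_0$ and the mixture over $\boldsymbol\mu_{\boldsymbol\theta}$ are at TV distance $O(k^{-\beta})$.

### Step 2: The margin

By the Salem–Zygmund inequality [15], with probability $1-o(1)$,
$$\max_\varphi\Big|\sum_j\theta_je^{ij\varphi}\Big|\le C\theta_*\sqrt{k\log k}.\tag{14}$$
Fix such a $\boldsymbol\theta$. Let $\boldsymbol\nu\in\mathcal M_{k-1}$, and write $\boldsymbol\mu_{\boldsymbol\theta}-\boldsymbol\nu=\mathbf z_1+i\mathbf z_2$ as in (6). If $\|\mathbf z_1\|>a/3$, the required bound holds. So assume $\|\mathbf z_1\|\le a/3$.

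For $\mathbf b\in\mathbb R^k$, write $\hat b(\tau)=\sum_jb_je^{i\omega_j\tau}$. By counting dimensions, there is a unit vector $\mathbf b$ for which
$$F(\omega)=\frac1L\sum_{\tau\in I_L}\overline{\hat b(\tau)}\,e^{i\omega\tau}\in\mathcal F_L$$
vanishes at all the frequencies of $\boldsymbol\nu$. We have $F(\omega_j)=b_j$ and
$$\sup|F|\le\rho:=\frac1L\sum_{\tau\in I_L}|\hat b(\tau)|.$$

Put $N=n-L+1$. Then $I_N\subset I_L$ and $L-N\le4\eta L$. For each $G\in\mathcal F_N$, the product $FG$ lies in $\mathcal F_n$, vanishes at the frequencies of $\boldsymbol\nu$, and has norm at most $\rho\|G\|$. Applying (5) in each channel gives
$$a\,\|\hat b\|_{\ell^2(I_N)}\le\rho\sqrt n\,\|\mathbf z_1\|,\qquad\|\widehat{\theta b}\|_{\ell^2(I_N)}\le\rho\sqrt n\,\|\mathbf z_2\|,\tag{15}$$
where $\theta b$ is the entrywise product.

Parseval's identity gives $\|\hat b\|^2_{\ell^2(I_L)}=L$. Split the sum defining $\rho$ into its parts outside and inside $I_N$. The first inequality in (15) then yields
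$$\rho\le2\sqrt\eta+\frac{\sqrt2}3\,\rho,\qquad\text{so that}\quad\rho\le4\sqrt\eta.$$

Substituting $b_j=F(\omega_j)$ and using (14), we get $|\widehat{\theta b}(\tau)|\le C\rho\,\theta_*\sqrt{k\log k}$ for every $\tau$. Also $\|\widehat{\theta b}\|^2_{\ell^2(I_L)}=\theta_*^2L$. Therefore
$$\|\widehat{\theta b}\|^2_{\ell^2(I_N)}\ge\theta_*^2L\,(1-C\eta^2k\log k)\ge\theta_*^2L/2.$$
The second inequality in (15) now gives
$$\|\mathbf z_2\|^2\ge\frac{\theta_*^2}{64\eta}=\frac{k^{1/2-2\beta}}{64}.$$
Thus $\boldsymbol\mu_{\boldsymbol\theta}$ has order $k$ and the stated margin. Condition the mixture on (14) and apply (7). ∎

## References

[1] S. Kallummil and S. Kalyani, "Residual ratio thresholding for model order selection," arXiv:1805.02229, 2018.

[2] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

[3] B. G. Quinn, "Estimating the number of terms in a sinusoidal regression," *J. Time Ser. Anal.*, 1989.

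[4] L. Kavalieris and E. J. Hannan, "Determining the number of terms in a trigonometric regression," *J. Time Ser. Anal.*, 1994.

[5] P. M. Djurić, "A model selection rule for sinusoids in white Gaussian noise," *IEEE Trans. Signal Process.*, 1996.

[6] B. Nadler and A. Kontorovich, "Model selection for sinusoids in noise: Statistical analysis and a new penalty term," *IEEE Trans. Signal Process.*, 2011.

[7] P. Liu and H. Zhang, "A theory of computational resolution limit for line spectral estimation," *IEEE Trans. Inf. Theory*, 2021.

[8] C. Wen, J. Lu, Q. Jiang and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018, 2026.

[9] Y.-I. Segman, D. Sadka and R. Talmon, "Model order detection with parameter estimation guarantees for the matrix pencil method," arXiv:2611.32056, 2026.

[10] A. Carpentier and N. Verzelen, "Adaptive estimation of the sparsity in the Gaussian vector model," *Ann. Statist.*, 2019.

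[11] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," in *Proc. ACM STOC*, 2015.

[12] D. L. Donoho, "One-sided inference about functionals of a density," *Ann. Statist.*, 1988.

[13] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] R. Salem and A. Zygmund, "Some properties of trigonometric series whose terms have random signs," *Acta Math.*, 1954.
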